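# An Elementary Proof of the Error Bound for Diffeomorphic Measure Matching with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandey, Hosseini, Batlle, and Owhadi bound the maximum mean discrepancy (MMD) error of kernel ODE transport by the sum of an approximation term, a statistical term, and a misspecification term. We give a short proof of this theorem from Grönwall's inequality, Taylor's formula, and Hoeffding's inequality. It needs no scattered data approximation theory, no generalization theorem for minimum MMD estimators, and no auxiliary optimization problems. It also accounts for the sampling of the reference measure, a step missing from the original argument.

## 1. Introduction

A transport-based generative model produces approximate samples of a target measure $\nu$ by applying a learned map to samples of a reference measure $\eta$. In the kernel ODE (KODE) method of Pandey, Hosseini, Batlle, and Owhadi [13], this map is the time-one flow

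$$T_v(x):=\phi(1,x),\qquad \partial_t\phi=v(t,\phi),\qquad \phi(0,x)=x,$$

of a velocity field $v$ in a reproducing kernel Hilbert space (RKHS). The main theorem of [13] is an a priori error bound for this method, and our purpose is to prove it by elementary means. Subsection 1.1 states the theorem and compares the two proofs, Subsection 1.2 discusses earlier work, and Subsection 1.3 gives an outline.

### 1.1. Summary of contributions

Let $\Omega\subset\mathbb R^d$ be bounded and open, and put $\Gamma=[0,1]\times\Omega$ and $\Gamma^\circ=(0,1)\times\Omega$. Let $K$ and $V$ be Mercer kernels (symmetric, positive semidefinite, and separately continuous) on $\Omega$ and $\Gamma$, with RKHSs $\mathcal K$ and $\mathcal V$. For $r\ge0$ and a finite set $S\subset\Gamma$, define

$$\mathcal Q_r:=\Big\{v\in\mathcal V^d:\ \sum_{\ell=1}^d\|v_\ell\|_{\mathcal V}^2\le r^2\Big\},\qquad h_S:=\sup_{s\in\Gamma}\min_{s'\in S}|s-s'|.$$

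Let $\mathcal Q_r^S$ consist of the fields in $\mathcal Q_r$ whose components lie in $\mathcal V^S:=\operatorname{span}\{V(s,\cdot):s\in S\}$.

Let $\eta,\nu$ be probability measures on $\Omega$, and let $\eta^N,\nu^N$ be the empirical measures of $N$ i.i.d. samples from each. Write

$$J(v):=\mathrm{MMD}_K(T_v\#\eta,\nu),\qquad J_N(v):=\mathrm{MMD}_K(T_v\#\eta^N,\nu^N).$$

The KODE estimator is any

$$v_r^{S,N}\in\operatorname*{arg\,min}_{v\in\mathcal Q_r^S}J_N(v).\tag{1.1}$$

**Main Theorem 1** ([13]). *Suppose that:*

1. *The map $x\mapsto K(x,\cdot)$ is Lipschitz from $\Omega$ to $\mathcal K$.*
2. *$V\in C^{2k}(\Gamma\times\Gamma)$ for some $k\ge1$, with bounded derivatives up to order $2k$. The elements of $\mathcal V$ vanish at the boundary of $\Omega$, that is, their extensions by zero to $[0,1]\times\mathbb R^d$ are continuous.*
3. *$\Gamma^\circ$ satisfies an interior cone condition, as it does when $\Omega$ is convex or Lipschitz.*
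4. *$T_{v^\dagger}\#\eta=\nu$ for a field $v^\dagger:\Gamma\to\mathbb R^d$ with Lipschitz constant $L_{v^\dagger}$.*

*Fix $r>0$ and $\delta\in(0,1)$. If $h_S$ is sufficiently small, then with probability at least $1-\delta$,*

$$J(v_r^{S,N})\le C_2\left[(e^{C_1r}-1)h_S^k+\frac{2+\sqrt{\log(1/\delta)}}{\sqrt N}+\frac{e^{L_{v^\dagger}}-1}{L_{v^\dagger}}\inf_{v\in\mathcal Q_r}\|v-v^\dagger\|_\infty\right],$$

*where $C_1,C_2>0$ do not depend on $S$, $N$, $\delta$, or $v^\dagger$.*

We read $(e^L-1)/L$ as $1$ when $L=0$. The cone condition and the boundedness of the derivatives are tacit in [13]. The proof there applies [15, Thm. 11.13], which assumes the former and needs the latter for a uniform constant. Example 2.8 shows that the theorem is false if either is dropped.

Our proof differs from the original in three ways.

1. **One comparison.** The original passes through two auxiliary population problems. Their minimizers exist under a compact embedding hypothesis, and some intermediate results assume that $K$ is stationary. We compare the estimator directly with the projection of an arbitrary $v\in\mathcal Q_r$ and need none of this.

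2. **The rate $h_S^k$ by absorption.** The original imports this rate from [15], where it rests on power functions, norming sets, and local polynomial reproduction. We obtain it by combining two elementary inequalities between a function and its gradient.

3. **The rate $N^{-1/2}$ by counting.** The original imports a bound from [2, Thm. 1], quoted as [13, Lem. 2.7]. That bound concerns minimizers of $\mathrm{MMD}_K(T_v\#\eta,\nu^N)$, with the exact reference $\eta$. In [13, Prop. 2.9] it is applied to (1.1), which uses $\eta^N$. We treat both samples with one counting argument, which closes this gap.

The gap affects the constants. The main theorem of [13] allows $C_2$ to depend on $r$, and we obtain $C_2=Ce^{C_1r}$. The further assertion in [13, Cor. 2.11] that $C_2$ is independent of $r$ is false for (1.1); see Example 2.7. It is true for the estimator with exact reference, and our proof gives that as well; see Remark 2.6.

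### 1.2. Relevant literature

#### 1.2.1. Minimum MMD estimators and flows

We know of no proof of Main Theorem 1 other than the argument in [13]. From it we retain two ideas: the combination of ODE stability with the stability of MMD under changes of the map [1], and the use of the kernel interpolant as a competitor.

Controlling a sampled reference through a uniform deviation bound is standard. Dziugaite, Roy, and Ghahramani [6] do so under assumptions on fat-shattering dimension. Ni and Huo [12] use the complexity of the generator class, and they stress the difference between exact and sampled references. Martino, Hosseini, Sagiv, and Taghvaei [10] use the same decomposition for triangular maps. In our setting, such results still leave the complexity of the flows to be bounded uniformly in $S$.

Rates for diffeomorphic registration with Sinkhorn losses appear in [4]. Covering numbers of velocity fields are used for neural ODEs in [11].

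#### 1.2.2. Entropy estimates and scattered zeros

The individual tools below are classical; our contribution is to combine them into a short and complete proof. Lemma 2.2 is a weak form of known entropy estimates for operators with values in spaces of continuous functions; see Carl and Edmunds [3] and the references there. Its proof joins Zhang's use of the perceptron algorithm to bound covering numbers [16] with a clustering device like that of Makovoz [9]. Proposition 2.3 is Dudley's chaining argument [5]. Lemma 2.4 is an estimate for functions with many zeros, of the kind proved by Madych and Potter [8].

### 1.3. Outline

Section 2 contains the proof, followed by two examples concerning the hypotheses and constants. Section 3 concludes with open questions.

## 2. Theory

We assume the hypotheses of Main Theorem 1 in Subsections 2.1 and 2.2. The letter $C$ denotes a constant that depends only on $\Omega,K,V,k$ and may change from line to line.

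### 2.1. Brief review of RKHSs and MMD

Write $\mathcal K_1$ and $\mathcal V_1$ for the closed unit balls of $\mathcal K$ and $\mathcal V$. The reproducing property $f(x)=\langle f,K(x,\cdot)\rangle$ gives the dual formula

$$\mathrm{MMD}_K(\mu,\mu')=\sup_{f\in\mathcal K_1}\Big|\int f\,d(\mu-\mu')\Big|.\tag{2.1}$$

We use one standard fact about smooth kernels [14, Cor. 4.36]: every $u\in\mathcal V$ is $C^k$ on $\Gamma^\circ$, and for $|\alpha|\le k$,

$$|\partial^\alpha u(s)|\le\|u\|_{\mathcal V}\,\big(\partial_s^\alpha\partial_{s'}^\alpha V(s,s')|_{s'=s}\big)^{1/2}\le C\|u\|_{\mathcal V}.\tag{2.2}$$

With $\|\nabla u\|_\infty:=\sup_{\Gamma^\circ}|\nabla u|$, the extension of $u$ by zero satisfies

$$|u(s)-u(s')|\le\|\nabla u\|_\infty|s-s'|,\qquad s,s'\in[0,1]\times\mathbb R^d.\tag{2.3}$$

To see this, assume by continuity that both times lie in $(0,1)$. If the segment $[s,s']$ lies in $\Gamma^\circ$, apply the mean value theorem. Otherwise apply it between each endpoint and the nearest point of the segment outside $\Gamma^\circ$, where $u=0$.

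By hypothesis 1, the boundedness of $\Omega$, (2.2), and (2.3), we may fix $B\ge1$ such that

$$\text{every element of }\mathcal K_1,\ \mathcal V_1,\text{ or }\mathcal Q_1\text{ is bounded by }B\text{ and }B\text{-Lipschitz.}\tag{2.4}$$

In particular, each $v\in\mathcal Q_r$, extended by zero, has a unique flow. Points outside $\Omega$ are equilibria, so trajectories that start in $\Omega$ stay there.

### 2.2. Error analysis

We prove a stability estimate, a statistical estimate, and an approximation estimate. The theorem then follows as a corollary.

**Lemma 2.1.** *Let $f\in\mathcal K_1$ and $v\in\mathcal Q_r$, and let $w:\Gamma\to\mathbb R^d$ be $L$-Lipschitz. Wherever $T_w$ is defined,*

$$|f\circ T_v-f\circ T_w|\le B\,\frac{e^L-1}{L}\,\|v-w\|_\infty.\tag{2.5}$$

*In particular, if $w\in\mathcal Q_r$ and $\|v-w\|_\infty\le r\varepsilon$, then*

$$\|f\circ T_v-f\circ T_w\|_\infty\le(e^{Br}-1)\varepsilon.\tag{2.6}$$

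*Proof.* The distance $\theta(t)$ between the two trajectories from a common starting point satisfies $\theta(t)\le\int_0^t(\|v-w\|_\infty+L\theta(t'))\,dt'$. Grönwall's inequality and (2.4) give (2.5). For (2.6), take $L=Br$. ∎

By (2.1), the same bounds hold for $\mathrm{MMD}_K(T_v\#\mu,T_w\#\mu)$ whenever $T_w$ is defined $\mu$-almost everywhere. Thus $J_N$ is continuous on the finite-dimensional closed ball $\mathcal Q_r^S$, and (1.1) has a solution.

We turn to the statistical estimate. Let $\mathcal N(\mathcal F,\varepsilon)$ be the least number of sets of sup-norm diameter at most $\varepsilon$ needed to cover a class $\mathcal F$. Put $n:=d+1\ge2$. What matters in the next lemma is that the power of $1/\varepsilon$ is less than $2$.

**Lemma 2.2.** *For $\mathcal F=\mathcal K_1$ or $\mathcal V_1$ and $0<\varepsilon\le1$, we have $\log\mathcal N(\mathcal F,\varepsilon)\le C\varepsilon^{-(2-1/n)}$.*

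*Proof.* Let $H$ be the kernel in question and $Z$ its domain. After rescaling $H$ and $\varepsilon$, we may assume that the elements of $\mathcal F$ are bounded by $1$ and $1$-Lipschitz, and it suffices to cover $\mathcal F$ by sets of diameter at most $5\varepsilon$.

Put $\rho=\varepsilon^{1/n}$. Since $Z$ is a bounded set in dimension at most $n$, it contains an $\varepsilon$-net $X$ with $|X|\le C\varepsilon^{-n}$ and a $\rho$-net $Y$ with $|Y|\le C\varepsilon^{-1}$. For each $x\in X$, choose $y_x\in Y$ within distance $\rho$ and set $a_x:=H(x,\cdot)-H(y_x,\cdot)$. Then

$$\|a_x\|=\sup_{f\in\mathcal F}|f(x)-f(y_x)|\le\rho.$$

Given $f\in\mathcal F$, start from $g=0$. As long as some $a\in\{\pm a_x:x\in X\}$ satisfies $\langle f-g,a\rangle>\varepsilon$, add $(\varepsilon/\rho^2)a$ to $g$. Each step lowers $\|f-g\|^2$ by

$$\frac{2\varepsilon}{\rho^2}\langle f-g,a\rangle-\frac{\varepsilon^2}{\rho^4}\|a\|^2\ge\frac{\varepsilon^2}{\rho^2}.$$

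Since $\|f\|\le1$, the process stops within $\rho^2/\varepsilon^2$ steps. The final $g$ satisfies $|\langle f-g,a_x\rangle|\le\varepsilon$ for all $x\in X$, and it has at most $(2|X|+1)^{\rho^2/\varepsilon^2}$ possible values.

Label $f$ by this $g$ together with the integers $\lfloor f(y)/\varepsilon\rfloor$, $y\in Y$. Suppose $f$ and $f'$ have the same label. Then $|f-f'|\le\varepsilon$ on $Y$, and $|\langle f-f',a_x\rangle|\le2\varepsilon$ for all $x\in X$. Hence $|f-f'|\le3\varepsilon$ on $X$, and $|f-f'|\le5\varepsilon$ on $Z$. The logarithm of the number of labels is at most

$$C\big(\varepsilon^{-(2-2/n)}+\varepsilon^{-1}\big)\log(2/\varepsilon)\le C\varepsilon^{-(2-1/n)}.\qquad∎$$

**Proposition 2.3.** *Let $r\ge0$, and let $\mu^N$ be the empirical measure of $N$ i.i.d. samples from a probability measure $\mu$ on $\Omega$. With probability at least $1-\delta/2$,*

$$\sup_{v\in\mathcal Q_r}\mathrm{MMD}_K(T_v\#\mu^N,T_v\#\mu)\le\Delta_r:=Ce^{Br}\,\frac{2+\sqrt{\log(1/\delta)}}{\sqrt N}.$$

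*Proof.* By (2.1), the left side equals $e^{Br}\sup_{g\in\mathcal G}|\int g\,d(\mu^N-\mu)|$, where

$$\mathcal G:=\{e^{-Br}f\circ T_v:\ f\in\mathcal K_1,\ v\in\mathcal Q_r\}.$$

By (2.6), changing $f$ by at most $\varepsilon$ and $v$ by at most $r\varepsilon$ in sup norm changes $e^{-Br}f\circ T_v$ by at most $\varepsilon$. Since $\mathcal Q_r\subset(r\mathcal V_1)^d$, Lemma 2.2 gives

$$\log\mathcal N(\mathcal G,\varepsilon)\le\log\mathcal N(\mathcal K_1,\varepsilon)+d\log\mathcal N(\mathcal V_1,\varepsilon/\sqrt d)\le C\varepsilon^{-(2-1/n)}.$$

For each $j\ge1$, partition $\mathcal G$ into $\mathcal N(\mathcal G,2^{-j})$ sets of diameter at most $2^{-j}$, and choose a representative of each. Let $g_j$ represent the set containing $g$, and put $g_0=0$. Then $g=\sum_{j\ge1}(g_j-g_{j-1})$ uniformly. The $j$th increment is bounded by $3B2^{-j}$. As $g$ varies, it ranges over at most $M_j:=\exp(C2^{(2-1/n)j})$ functions.

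Hoeffding's inequality [7] states that if $|\xi|\le b$, then $|\int\xi\,d(\mu^N-\mu)|\le b\sqrt{2\tau/N}$ except with probability at most $2e^{-\tau}$. Apply it to every possible $j$th increment with $\tau_j:=\log(2^{j+2}M_j/\delta)$. The total failure probability is at most $\sum_j2M_je^{-\tau_j}=\delta/2$. Outside this event, every $g\in\mathcal G$ satisfies

$$\Big|\int g\,d(\mu^N-\mu)\Big|\le\sum_{j\ge1}3B2^{-j}\sqrt{\frac{2\tau_j}{N}}\le\frac{C}{\sqrt N}\sum_{j\ge1}\Big(2^{-j/(2n)}+2^{-j}\sqrt{\log(1/\delta)}\Big).$$

Summing the two geometric series finishes the proof. ∎

It remains to estimate the approximation error. Let $P$ be the orthogonal projection of $\mathcal V$ onto $\mathcal V^S$, applied to fields componentwise. It maps $\mathcal Q_r$ into $\mathcal Q_r^S$.

**Lemma 2.4.** *There is $h_0>0$, depending only on $\Omega$ and $k$, such that $\|v-Pv\|_\infty\le Crh_S^k$ whenever $h_S\le h_0$ and $v\in\mathcal Q_r$.*

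*Proof.* Let $u$ be a component of $v-Pv$. Then $\|u\|_{\mathcal V}\le r$, and $u(s)=\langle u,V(s,\cdot)\rangle=0$ for $s\in S$. By (2.3),

$$\|u\|_\infty\le h_S\|\nabla u\|_\infty.\tag{2.7}$$

The cone condition provides a compact convex set $D\subset\mathbb R^n$, containing $0$ and having nonempty interior, such that each $s\in\Gamma^\circ$ admits an orthogonal matrix $R$ with $s+RD\subset\Gamma^\circ$. The maximum of $|p|$ over $D$ is a norm on the finite-dimensional space of polynomials $p$ of degree at most $k$. So there is $A=A(D,k)>0$ such that $|\nabla p(0)|\le A\max_D|p|$ for all such $p$.

For $0<\lambda\le1$, consider $z\mapsto u(s+\lambda Rz)$ on $D$. By (2.2), its derivatives of order $k$ are bounded by $Cr\lambda^k$. It therefore differs from its degree-$k$ Taylor polynomial $p$ at $0$ by at most $Cr\lambda^k$, and so

$$\lambda|\nabla u(s)|=|\nabla p(0)|\le A\big(\|u\|_\infty+Cr\lambda^k\big).\tag{2.8}$$

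Take $h_0=1/(2A)$ and $\lambda=2Ah_S$. Together, (2.7) and (2.8) give $\|u\|_\infty\le\frac12\|u\|_\infty+Crh_S^k$. Absorbing the first term on the right proves the lemma. ∎

The following corollary is Main Theorem 1 with $C_1=B$ and $C_2=Ce^{Br}$.

**Corollary 2.5.** *If $h_S\le h_0$, then with probability at least $1-\delta$, every solution of (1.1) satisfies*

$$J(v_r^{S,N})\le C(e^{Br}-1)h_S^k+4\Delta_r+B\,\frac{e^{L_{v^\dagger}}-1}{L_{v^\dagger}}\inf_{v\in\mathcal Q_r}\|v-v^\dagger\|_\infty.$$

*Proof.* Apply Proposition 2.3 to $\eta$ with radius $r$ and to $\nu$ with radius $0$. By the triangle inequality, with probability at least $1-\delta$ we have $|J-J_N|\le\Delta_r+\Delta_0\le2\Delta_r$ throughout $\mathcal Q_r$.

For any $v\in\mathcal Q_r$, the field $Pv$ is admissible in (1.1), so $J_N(v_r^{S,N})\le J_N(Pv)$. Hence

$$
\begin{aligned}
J(v_r^{S,N})-4\Delta_r&\le J(Pv)\\
&\le\mathrm{MMD}_K(T_{Pv}\#\eta,T_v\#\eta)+\mathrm{MMD}_K(T_v\#\eta,T_{v^\dagger}\#\eta)\\
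&\le C(e^{Br}-1)h_S^k+B\,\frac{e^{L_{v^\dagger}}-1}{L_{v^\dagger}}\|v-v^\dagger\|_\infty.
\end{aligned}
$$

The last line uses Lemma 2.4 and (2.6) for the first term, and (2.5) for the second. Take the infimum over $v$. ∎

**Remark 2.6.** If (1.1) is posed with $\eta$ in place of $\eta^N$, the same proof gives $2\Delta_0$ in place of $4\Delta_r$. Then $C_2$ is independent of $r$. This is the estimator covered by the argument of [13]. For it one needs only the usual concentration of $\mathrm{MMD}_K(\nu^N,\nu)$, so Lemma 2.2 and the chaining are required solely because the reference is sampled.

### 2.3. The role of the radius and of the regularity hypotheses

The following examples justify the comments in Subsection 1.1 and are not part of the proof. We write $s=(t,x)$ and take $\delta=1/2$.

**Example 2.7** ($C_2$ must depend on $r$). Let $\Omega=(0,1)^2$ and $K(x,x')=x_2x_2'$, so that the MMD is the absolute difference of mean heights. For $j\ge1$, put $z_j=(2^{-j},\frac13)$. Choose $\chi_j\in C_c^\infty(\Omega)$ with disjoint supports and with $\chi_j=1$ on $\{2^{-j}\}\times[\frac13,\frac23]$. Set

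$$V(s,s')=\sum_jc_j\chi_j(x)\chi_j(x'),\qquad \eta=\nu=\sum_jp_j\delta_{z_j},\qquad v^\dagger=0,$$

where $p_j\propto j^{-5/4}$ and the $c_j>0$ decay fast enough for the first series to converge in $C^{2k}$. All hypotheses of the theorem hold.

Given $N$, take $r=\sum_{j\le2N}\|\chi_j\|_{\mathcal V}$, and let $S$ contain $(0,z_j)$ for all $j\le2N$. The set $U$ of indices $j\le2N$ for which $z_j$ is absent from the reference sample has at least $N$ elements.

The field $v=(0,\frac13\sum_{j\in U}\chi_j)$ lies in $\mathcal Q_r^S$ and fixes the reference sample. So $J_N(v)=0$, and $v$ solves (1.1). But its flow raises each $z_j$ with $j\in U$ by $\frac13$, which gives

$$J(v)\ge Np_{2N}/3\ge cN^{-1/4}$$

for a constant $c>0$. Refining $S$ makes the term in $h_S^k$ negligible. The theorem then forces $C_2\ge c'N^{1/4}$ at this value of $r$, with $c'>0$ independent of $N$.

**Example 2.8** (the tacit hypotheses cannot be dropped). Let $d=1$, $I_j=(2^{-j},2^{1-j})$, and $\Omega=\bigcup_{j\ge1}I_j$. Put $\psi(x)=\max\{(x-1)(2-x),0\}$, $\psi_j(x)=4^{-j}\psi(2^jx)$, and $z_j=\frac54\,2^{-j}$. Set

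$$K(x,x')=V(s,s')=\sum_j\psi_j(x)\psi_j(x'),\qquad \eta=\sum_j2^{-j}\delta_{z_j},\qquad v^\dagger=\sum_j2^{-j}\psi_j,$$

and let $\nu=T_{v^\dagger}\#\eta$ and $r=1$. The $\psi_j$ are orthonormal in both RKHSs, so $v^\dagger\in\mathcal Q_1$. Every hypothesis except the cone condition holds, for every $k$.

Choose $S$ disjoint from $[0,1]\times I_j$ with $h_S\le2^{1-j}$. Every $v\in\mathcal Q_1^S$ vanishes on $I_j$, so $T_v\#\eta$ and $\eta$ agree there. On the other hand, $T_{v^\dagger}(z_j)-z_j\sim\psi(\frac54)8^{-j}$ as $j\to\infty$, and $\psi_j'(z_j)=\psi'(\frac54)2^{-j}$. Testing (2.1) with $\psi_j$ gives, for large $j$,

$$J(v)\ge2^{-j}\,|\psi_j(T_{v^\dagger}(z_j))-\psi_j(z_j)|\ge c\,2^{-5j}.$$

As $N\to\infty$, the theorem would bound this by $O(2^{-kj})$, which is impossible for $k\ge6$.

Now take instead $\Omega=(0,1)$ and a smooth $\psi\ge0$ supported in $[1,2]$ with $\psi(\frac54)\psi'(\frac54)\ne0$. The cone condition holds and $V\in C^\infty(\Gamma\times\Gamma)$, but the higher derivatives of $V$ are unbounded. The same computation shows that the bound fails.

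## 3. Conclusion

The KODE error bound follows from three facts: flows depend on their velocity fields in a Lipschitz way, RKHS balls of Lipschitz functions have entropy exponent below two, and a smooth function with densely placed zeros is small. Each has a short direct proof, and together they cover the estimator in which both measures are sampled.

Two questions remain: (1) Example 2.7 shows that the statistical constant must grow with $r$, but does not decide whether the factor $e^{Br}$ is sharp; (2) the rate $N^{-1/2}$ holds in every dimension, but we have not determined the best dependence of its constant on $d$.
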